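# Q-learning without Sample Reuse: A Finite-Sample Lower Bound for Arbitrary Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The MomentumQ update of Weng et al. (2020) comes in two forms. One applies each sampled Bellman operator to two iterates. The other applies it once and recycles the previous residual. We show that under synchronous sampling this difference costs a factor of the effective horizon $H=1/(1-\gamma)$, which no schedule can recover. We construct MDPs with $n$ state-action pairs on which every method that evaluates each sampled operator once and combines the results linearly needs $\Omega\big(H^4\log n/(\varepsilon^2\log^2H)\big)$ rounds to reach accuracy $\varepsilon$. The method may have unlimited memory, and its coefficients may be negative, unbounded, and chosen with knowledge of the MDP and of all samples. The instances have size $\exp(\tilde O(H))$ under the standard generative model, and polynomial size when the samples within a round may be coupled. Vanilla Q-learning matches the bound up to logarithms, while the two-evaluation form of MomentumQ needs only $O(H^3\log n/\varepsilon^2)$ rounds for small $\varepsilon$.

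## 1 Introduction

In reinforcement learning, the optimal action-value function of a Markov decision process (MDP) has to be estimated from sampled transitions. Q-learning does this by moving its estimate a small step toward a sampled Bellman backup in each round.

The statistical cost of this rule is well understood in the synchronous tabular setting. Up to logarithms, accuracy $\varepsilon$ can be reached with $H^3/\varepsilon^2$ samples per state-action pair and no fewer (Azar et al., 2013). Q-learning with standard step sizes needs $H^4/\varepsilon^2$, because the maximum of noisy estimates is biased upward (Li et al., 2024).

Momentum is a natural candidate for closing the gap. Weng et al. (2020) combined Nesterov's and Polyak's momentum in a three-parameter update called MomentumQ. For one schedule they stated a tabular rate of order $H^2\sqrt{\log n/T}$ after $T$ rounds. Their two algorithms share the same formula except for one term: Algorithm 1 re-evaluates the previous iterate on the current sample, whereas Algorithm 2 keeps the residual computed from the previous sample. We ask how far the tabular rate can be improved for each form when the parameters are arbitrary. The usual bias argument does not answer this question, since momentum can give past backups negative weights, and negative weights can cancel a bias.

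### 1.1 Main Contributions

First, we prove a lower bound for every sequence generated linearly from one evaluation of each sampled Bellman operator. Its worst-case error has order at least $H^2\sqrt{\log n/T}/\log H$. This covers the second form of MomentumQ under every schedule, as well as extrapolation and Anderson acceleration. We know of no earlier lower bound above the minimax rate for Bellman operators that allows arbitrary signed coefficients.

Second, we show that the bound is tight and that one more evaluation per sample removes it. The upper bounds are variants of known results. We prove them in the form needed here, with one factor of $\log n$ and with arbitrary dependence within a round.

### 1.2 Related Work

**Lower bounds for Q-learning:** The closest result is due to Li et al. (2024); see also Chen et al. (2026). They proved an $\tilde\Omega(H^4/\varepsilon^2)$ bound for vanilla Q-learning with constant or rescaled linear step sizes on a four-state MDP. We also exploit overestimation. Our class of algorithms is much larger, and so are our instances.

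**Lower bounds for span methods:** Chain constructions go back to convex optimization (Nesterov, 2004), and Arjevani et al. (2023) used noise to slow progress along a chain. Goyal and Grand-Clément (2023) treated exact Bellman backups. Bravo and Contreras (2024) proved an $\Omega(\varepsilon^{-3})$ bound for stochastic span methods on an $\ell_1$-nonexpansive map, with noise placed according to the query. Here the operator must be a Bellman operator, and its noise must come from sampled transitions.

**Momentum, averaging and extrapolation:** Momentum for Q-learning has been studied by Azar et al. (2011), Devraj et al. (2019), Weng et al. (2020) and Lee (2026). Other linear modifications include averaging (Li et al., 2023), Richardson–Romberg extrapolation (Zhang et al., 2024), Anderson acceleration (Geist and Scherrer, 2018) and target update schedules (Wille et al., 2026).

**Variance reduction:** The minimax optimal methods of Sidford et al. (2018) and Wainwright (2019) evaluate a sample at two points, as does the recursive scheme of Mou et al. (2022). Our result shows that linear methods cannot dispense with this feature.

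### 1.3 Organization

Section 2 fixes the setting and Section 3 defines the algorithms. Section 4 states the results and outlines the main argument. The appendices contain the construction and all proofs.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has a finite state space, finite action sets $U(x)$, a transition kernel $P$, rewards $R(x,u)\in[0,1]$ and a discount factor $\gamma$. Put $H=1/(1-\gamma)$, and let $n$ be an upper bound on the number of state-action pairs. For a table $Q$ we write $V(x)=\max_uQ(x,u)$. The Bellman operator $\mathcal TQ=R+\gamma PV$ is monotone and is a $\gamma$-contraction in the supremum norm $\|\cdot\|$. Its fixed point is $Q^\star$.

### 2.2 Synchronous Sampling

Round $k=0,1,\dots$ provides a next state $y_k(x,u)\sim P(\cdot|x,u)$ for every pair, and hence the operator
$$\hat{\mathcal T}_kQ(x,u)=R(x,u)+\gamma V(y_k(x,u)).$$
The arrays $y_0,y_1,\dots$ are i.i.d.

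We call the sampling *independent* if the entries of an array are also independent. This is the standard generative model. We call it *coupled* if their joint law is unrestricted, as happens when one random disturbance drives a simulator at all pairs (Haskell et al., 2016). The tabular analysis of Weng et al. (2020) uses only a union bound over pairs, so it does not distinguish the two cases.

## 3 MomentumQ with and without Sample Reuse

### 3.1 The Two Forms of the Update

Let $g_k=Q_k-\hat{\mathcal T}_kQ_k$. Starting from a constant table $Q_{-1}=Q_0$, MomentumQ sets
$$Q_{k+1}=Q_k+(b_k+c_k)(Q_k-Q_{k-1})-a_k(1+b_k)g_k+a_kb_k\tilde g_k. \tag{1}$$
The *fresh* form takes $\tilde g_k=Q_{k-1}-\hat{\mathcal T}_kQ_{k-1}$, as in Algorithm 1 of Weng et al. (2020). The *stale* form takes $\tilde g_k=g_{k-1}$, with $g_{-1}=0$. It is the update of their Algorithm 2, applied to tables with synchronous samples.

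### 3.2 Single-Evaluation Sequences

We call $Q_0,Q_1,\dots$ a *single-evaluation sequence* if there are real numbers $\alpha_k,\beta_k,W_{kj}$ such that
$$Q_k=\alpha_k\mathbf 1+\beta_kR+\sum_{j<k}W_{kj}\,\hat{\mathcal T}_jQ_j\qquad\text{for all }k. \tag{2}$$
The stale form of (1) satisfies (2) for every schedule. So do mini-batching, frozen targets, anchoring, Anderson acceleration, and any linear combination of runs that use separate samples. An averaged or extrapolated output counts as the last term of the sequence. Matrix gains and entrywise clipping are not covered.

## 4 Finite-sample Analysis under Synchronous Sampling

### 4.1 Lower Bound without Sample Reuse

Signed coefficients create two difficulties. They can subtract the overestimation produced by earlier backups. They can also amplify an arbitrarily weak signal, so a hard instance must do more than make useful information small. The next proposition handles both difficulties for coefficients fixed in advance.

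**Proposition 1.** *There are universal constants $c_0>0$ and $C_0\ge1$ with the following property. Let $H\ge C_0$ and $0<\varepsilon\le2^{-10}$. Let $\ell$ be an integer such that*

*(i) $\ell\ge C_0H\log(H/\varepsilon)$, or (ii) $\ell\ge C_0\log(H/\varepsilon)$.*

*Then there are an MDP with at most $e^{C_0\ell}$ pairs, with independent sampling in case (i) and coupled sampling in case (ii), and an integer $T$ with*
$$\frac{c_0H^4\ell}{\varepsilon^2\log^2H}\le T\le e^\ell,$$
*such that $\mathbb P(\|Q_T-Q^\star\|\le\varepsilon)\le1/2$ for every deterministic choice of coefficients in (2).*

Taking many copies of this MDP removes all restrictions on how the coefficients are chosen.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $H\ge C$ and $0<\varepsilon\le2^{-10}$, and suppose that*

*(i) $\log n\ge CH\log(H/\varepsilon)$, or (ii) $n\ge(H/\varepsilon)^C$.*

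*Then there is an MDP with at most $n$ pairs, with independent sampling in case (i) and coupled sampling in case (ii), on which the following holds with probability at least $1-1/n$. Every single-evaluation sequence satisfies*
$$\|Q_k-Q^\star\|>\varepsilon\qquad\text{for all }\ k\le\frac{c\,H^4\log n}{\varepsilon^2\log^2H}.$$

The event covers all sequences at once, so the coefficients may depend on $Q^\star$ and on future samples.

Case (i) rules out any guarantee of order $H^{2-\eta}\sqrt{\log n/T}$, with $\eta>0$, under the standard generative model. Because its instances are exponentially large, it does not rule out trading a power of $H$ for further powers of $\log n$. Case (ii) rules out that trade for guarantees that hold under coupled sampling.

**Proof Sketch for Theorem 2.** The MDP contains a ladder with $K\asymp H$ levels. Descending is free, climbing about $\log H$ levels costs a small toll, and jumping anywhere costs a larger one. As a result, the optimal values at the middle and the top differ by at least $4\varepsilon$.

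Each move passes through a random relay chosen from a pool, and costlier moves have larger pools. Their estimates therefore gain a margin $s$ in every iterate. Whatever the signs of the coefficients, $s$ grows in proportion to how strongly the iterate amplifies earlier differences between levels. There are three regimes:

- If $s$ is below the small toll, differences may move up one level, but they are damped.
- If $s$ lies between the tolls, differences may be amplified by a factor of at most $K$, but they move down about $\log_2K$ levels.
- If $s$ exceeds the large toll, all levels get the same value.

It follows that the difference at level $i$ after $k$ rounds is at most of order $\varepsilon\,2^{-i}e^{k/N}$, where $N\approx H^3\log n/\varepsilon^2$. The upper half of the ladder thus looks flat for order $NK$ rounds. Counting sign patterns of polynomials makes this uniform over the coefficients. ∎

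### 4.2 Upper Bounds for the Two Forms

**Theorem 3.** *Let $H\ge2$, $T\ge2$, $\delta\in(0,1)$, $\iota=\log(8nT/\delta)$ and $Q_0=0$. Under independent or coupled sampling, each of the following holds with probability at least $1-\delta$, for a universal constant $C$.*

*(a) Suppose $T\ge4H^4\iota\log T$. With $a_k=4H\log(T)/T$ and $b_k=c_k=0$,*
$$\|Q_T-Q^\star\|\le C\sqrt{H^4\iota\log T/T}.$$

*(b) Let $\eta=1/(H^3\iota)$. The fresh form with $a_k=\frac{\eta}{k+1}$, $b_k=k-1$ and $c_k=-\frac{k(k-1)}{k+1}$ satisfies*
$$\|Q_T-Q^\star\|\le C\Big(\sqrt{H^3\iota/T}+H^5\iota/T\Big).$$

Part (a) has the horizon dependence established by Li et al. (2024). The schedule in (b) is SpeedyQ (Azar et al., 2011) with its step size multiplied by $\eta$. It is a close variant of the recursions of Devraj et al. (2019) and Mou et al. (2022).

Combining Theorems 2 and 3 with $\delta=1/n$ gives the separation.

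**Corollary 4.** *In either case of Theorem 2, suppose also that $\varepsilon\le H^{-2}$. To reach accuracy $\varepsilon$ with probability $1-1/n$ on all MDPs with at most $n$ pairs, the best schedule for the stale form needs $H^4\log n/\varepsilon^2$ rounds, up to powers of $\log(H/\varepsilon)$ and $\log\log n$. The fresh form needs only $O(H^3\log n/\varepsilon^2)$ rounds.*

## 5 Conclusion

With one evaluation per sampled operator, no linear momentum rule improves the worst-case horizon dependence of vanilla Q-learning by more than logarithmic factors. Re-evaluating the previous iterate on the current sample saves a factor of $H$. Two cases remain open: polynomial-size MDPs under independent sampling, and sampling along a single trajectory, which is the setting in which Weng et al. (2020) analyze their Algorithm 2.

# Appendices

## A Specification of the Hard MDP

We use rewards in $[-1/2,1/2]$. Adding $1/2$ to them changes $Q^\star$ and every $\hat{\mathcal T}_jQ$ by a multiple of $\mathbf 1$. This does not affect what (2) can achieve.

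**Parameters.** Set
$$K=2\lfloor H/8\rfloor,\qquad L=\lceil\log_2K\rceil,\qquad G=64\varepsilon\le\tfrac1{16},\qquad \tau=\frac{(L+1)G}{K},$$
$$\Gamma=\frac1{2\tau},\qquad N=\frac{K\ell\,\Gamma^2}{1024},\qquad T=\Big\lfloor\frac{NK}8\Big\rfloor,\qquad F=K(K+1)(T+1).$$
Then $T\asymp H^4\ell/(\varepsilon^2\log^2H)$ and $\log F\le O(\log(H/\varepsilon))+\log\ell$. Let $B=8F$ in case (i) and $B=1$ in case (ii). If $C_0$ is large enough, then
$$K\ge24,\quad \tau\le G,\quad \Gamma\ge725\sqrt K,\quad \Gamma G\le2^L,\quad 28F\le e^\ell,\quad B^K\le2^\ell. \tag{3}$$
For $r\in\{0,1,2,3\}$ and $0\le i\le K$, put $q_r=1000^r\ell$ and $d_{r,i}=3^{q_r}B^{K-i}$. Thus $e^{q_r}\le d_{r,i}\le e^{2q_r}$.

**Exit and goal states.** Let $\xi$ range over $\{0,\pm\frac18,\pm\frac14\}$. The exit state $o(\xi)$ has one action, which pays $\xi$ and leads to $o=o(0)$. The goal state is absorbing and pays $1/2$ per step.

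**Decision states.** There is a state $x(t,i,\xi)$ for each layer $0\le t\le K$ and level $0\le i\le K$. In layer $0$ it has one action, which pays $\xi$ and leads to the goal. For $t\ge1$, each action leads deterministically to one relay of layer $t$. There is one action for every relay allowed by the following table.

| Type of relay | Allowed targets $i'$ | Reward of the action |
|---|---|---|
| 0 | $i'\le i-1$ | $\xi$ |
| 1 | $i'\le i+L$ | $\xi-\tau$ |
| 2 | all | $\xi-G$ |
| 3 | all | $\xi+1/8$ |

**Relays.** For each layer $1\le t\le K$, type $r$ and target $0\le i\le K$ there is a pool of $d_{r,i}$ relay states. Each has one action, with reward $0$.

A relay of type $r\le2$ independently draws $\kappa\sim\mathrm{Bernoulli}(1/K)$ and $r$ uniform signs, and sets $\xi$ to one eighth of the sum of the signs. It moves to $x(t-1,i,\xi)$ if $\kappa=0$, and to $o(\xi)$ otherwise. A relay of type 3 behaves like type 2, except that its destination is independently replaced by $o$ with probability $1/K$.

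In case (i) all relays draw independently. In case (ii) the pools of a given layer and type have equal sizes, and their $m$-th members share their draws, for every $m$. All other draws are independent.

Since $K\le e^\ell$, the MDP has at most $e^{C_0\ell}$ pairs.

**Lemma 5.** *$V^\star(x(K,K,0))-V^\star(x(K,K/2,0))\ge4\varepsilon$.*

**Proof.** We have $V^\star(o(\xi))=\xi$ and $V^\star(x(t,i,\xi))=\xi+v_t(i)$ for some functions $v_t$, with $v_0\equiv\bar v:=\gamma H/2$. Let $\theta=\gamma^2(1-1/K)$. Then $\theta^K\ge(1-2K/H)/4\ge1/8$. The offsets $\xi$ have mean zero, so $v_t(i)$ is the largest of
$$\theta\max_{i'\le i-1}v_{t-1}(i'),\qquad \theta\max_{i'\le i+L}v_{t-1}(i')-\tau,\qquad \theta\max v_{t-1}-G,\qquad \big(1-\tfrac1K\big)\theta\max v_{t-1}+\tfrac18 .$$
Here and below an empty maximum is $-\infty$. The first option gives $v_t(t)\ge\theta^t\bar v$.

We show by induction that
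$$v_t(i)\le\theta^t\big(\bar v-\tfrac GK(t-i)_+\big).$$
The first option preserves this bound. The second does so because $\tau=(L+1)G/K$, and the third because $t\le K$. The fourth is at most $\theta^t\bar v-G$, since $\theta^t\bar v/K\ge\gamma/4\ge1/8+G$.

Hence $v_K(K)-v_K(K/2)\ge\theta^KG/2\ge4\varepsilon$. ∎

## B Proof of Proposition 1

We first prove two lemmas on maxima of random sums. All random variables in them take finitely many values.

**Lemma 6.** *Suppose $\mathbb P(X'\ge x+s)\ge\lambda\,\mathbb P(X\ge x,E)$ for all $x$, where $E$ is an event and $\lambda>0$. Take $d$ copies of $(X,E)$ and $d'$ copies of $X'$, all independent. Then*
$$\mathbb P(\max X'<\max X+s)\le d\,\mathbb P(E^c)+\frac d{\lambda d'}.$$

**Proof.** Let $f(x)=\mathbb P(X\ge x,E)$. Since $f$ is non-increasing, $\mathbb P(E,f(X)\le y)\le y$ for all $y\ge0$. The probability that a given copy satisfies both $E$ and $\max X'<X+s$ is therefore at most
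$$\mathbb E\big[1_Ee^{-\lambda d'f(X)}\big]=\int_0^\infty\lambda d'e^{-\lambda d'y}\,\mathbb P(E,f(X)\le y)\,dy\le\frac1{\lambda d'}.$$
A union bound over the $d$ copies finishes the proof. ∎

The next lemma produces the margin between pools. It makes no assumption on the signs of the weights $u_j$.

**Lemma 7.** *Let $u_j,z_j,\rho_j$ be real numbers for $0\le j<k$. Let $J$ be a set of indices on which $\rho_j>0$ and $z_j\ge K\rho_j/16$. Take a random variable $X_0$, variables $\kappa_j\sim\mathrm{Bernoulli}(1/K)$ and uniform signs $\varsigma_j$, all independent. Put*
$$X=X_0+\sum_ju_jz_j(1-\kappa_j),\qquad X'=X+\frac18\sum_ju_j\rho_j\varsigma_j,\qquad s=\frac1\Gamma\sum_{j\in J}|u_j|\rho_je^{-(k-j)/N}.$$
*For every integer $q\ge\ell$ there is an event $E$, determined by the $\kappa_j$, such that $\mathbb P(E^c)\le2e^{-q}$ and*
$$\mathbb P(X'\ge x+s)\ge e^{-68q}\,\mathbb P(X\ge x,E)\qquad\text{for all }x.$$

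**Proof.** List the numbers $|u_j|\rho_j$, $j\in J$, as $w_1\ge w_2\ge\cdots$, padded with zeros. Put
$$m_0=2048Kq,\qquad S_1=\sum_{m\le m_0}w_m,\qquad S_2=\max_{m>m_0}\sqrt m\,w_m.$$
By rearrangement and the bound $\sum_{m\ge1}m^{-1/2}e^{-m/N}\le\sqrt{\pi N}$, we have $\Gamma s\le S_1+2\sqrt N S_2$. Hence (3) and the definition of $N$ give
$$s\le s_1+s_2,\qquad\text{where}\quad s_1=\frac{S_1}{725\sqrt K},\quad s_2=\frac{\sqrt{Kq}\,S_2}{16}.$$

*The signs supply $s_1$.* We use the blocking argument of Montgomery-Smith (1990). Split $w_1,\dots,w_{m_0}$ into $q$ blocks of $2048K$ entries. By the Paley–Zygmund inequality and symmetry, the signed sum over a block is at least half its Euclidean norm with probability at least $3/32$. That norm is at least the block's $\ell_1$ norm divided by $\sqrt{2048K}$. The signed sum over all other indices is nonnegative with probability at least $1/2$. Since $16\sqrt{2048}\le725$,
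$$\mathbb P(X'-X\ge s_1)\ge\tfrac12(3/32)^q\ge e^{-4q}. \tag{4}$$

*The exits supply $s_2$.* We find an event $E$ such that
$$\mathbb P(X\ge x+s_2)\ge e^{-64q}\,\mathbb P(X\ge x,E)\qquad\text{for all }x. \tag{5}$$
If $S_2=0$, take $E$ to be the whole space. Otherwise let $m$ attain $S_2$. Among the indices of $w_1,\dots,w_m$, choose a set $I$ of size at least $m/2$ on which $u_j$ has constant sign.

Let $Z=\sum_{j\in I}\kappa_j$, whose mean is $\mu=|I|/K\ge1024q$. Put $h=\lceil\sqrt{3\mu q}\rceil$, so that $h\le2\sqrt{\mu q}\le\mu/16$. The event $E=\{|Z-\mu|\le h\}$ has $\mathbb P(E^c)\le2e^{-q}$ by Chernoff's bound.

Let $\pi$ be the mass function of $Z$. If $z$ and $z+1$ both lie within $2h$ of $\mu$, then
$$\Big|\frac{\pi(z+1)}{\pi(z)}-1\Big|=\frac{|\mu-z-1+1/K|}{(z+1)(1-1/K)}\le\frac{8h}\mu\le\frac12.$$
Consequently $\pi(z\pm h)\ge e^{-16h^2/\mu}\pi(z)\ge e^{-64q}\pi(z)$ whenever $|z-\mu|\le h$.

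Given $Z=z$, the set $\{j\in I:\kappa_j=1\}$ is a uniform $z$-subset of $I$. If $u_j>0$ on $I$, delete $h$ random elements from it. Otherwise add $h$ random elements. The result is a uniform subset of size $z\mp h$, and $X$ increases by at least $hKw_m/16\ge s_2$. Thus
$$\mathbb P(X\ge x+s_2\mid Z=z\mp h)\ge\mathbb P(X\ge x\mid Z=z).$$
Multiplying by $\pi(z\mp h)$ and summing over $|z-\mu|\le h$ proves (5).

Since $X'-X$ is independent of $X$, (4) and (5) prove the lemma. ∎

**The iterates.** Fix deterministic coefficients in (2). Put $\rho_k=\beta_k+\sum_{j<k}W_{kj}$, $\tilde Q_k=Q_k-V_k(o)$ and $\tilde V_k=V_k-V_k(o)$. Then
$$\tilde Q_k(x,u)=\rho_kR(x,u)+\gamma\sum_{j<k}W_{kj}\tilde V_j(y_j(x,u)).$$
The offset $\xi$ shifts all rewards of a state equally and does not affect its transitions. Hence there are functions $\phi_k^t$ such that
$$\tilde V_k(o(\xi))=\xi\rho_k,\qquad\tilde V_k(x(t,i,\xi))=\xi\rho_k+\phi_k^t(i). \tag{6}$$

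Regard $W$ as a strictly lower triangular matrix, and put $A=\gamma^2W^2$. A relay has only one action, so an action that leads to relay $e$ has the entry $\rho_kR(x,u)+X_k(e)$ in $\tilde Q_k$, where
$$X_k(e)=\sum_{j<k}A_{kj}\tilde V_j(y_j(e)).$$
If $e$ has layer $t$, target $i$ and type at most $2$, and draws $(\kappa_j,\xi_j)$ in round $j$, then
$$X_k(e)=\sum_{j<k}A_{kj}\big[(1-\kappa_j)\phi_j^{t-1}(i)+\xi_j\rho_j\big]. \tag{7}$$

For fixed $t\ge1$ and $k$, let $M_r(i)$ be the maximum of $X_k(e)$ over the pool of layer $t$, type $r$ and target $i$. Let $\bar M_r=\max_iM_r(i)$. Then
$$\phi_k^t(i)=\max\Big\{\max_{i'\le i-1}M_0(i'),\ \ \max_{i'\le i+L}M_1(i')-\tau\rho_k,\ \ \bar M_2-G\rho_k,\ \ \bar M_3+\frac{\rho_k}8\Big\}. \tag{8}$$
In particular $\phi_k^t$ is non-decreasing, and $\phi_k^0$ is constant. For $0\le i<K$ define
$$\Delta_k^t(i)=\phi_k^t(i+1)-\phi_k^t(i)\ge0,\qquad D(i)=\sum_{j<k}|A_{kj}|\,\Delta_j^{t-1}(i).$$
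Also define
$$J=\Big\{j<k:\ \rho_j>0,\ \phi_j^{t-1}(0)\ge\frac{K\rho_j}{16}\Big\},\qquad s=\frac1\Gamma\sum_{j\in J}|A_{kj}|\rho_je^{-(k-j)/N}.$$
We suppress the dependence of $M_r,D,J,s$ on $(t,k)$.

**Lemma 8.** *With probability at least $1/2$, the following hold for all $1\le t\le K$, all $k\le T$, $r\in\{0,1\}$ and all admissible $i$:*
$$M_r(i+1)\le M_r(i)+D(i), \tag{9}$$
$$M_{r+1}(i)\ge M_r(i)+s, \tag{10}$$
$$M_3(i)\ge(1-1/K)M_2(i). \tag{11}$$

**Proof.** Fix $(t,k,i)$ and condition on all draws in layers below $t$. This fixes every $\phi_j^{t-1}$, and hence $D$, $J$ and $s$. It leaves the law of the draws in layer $t$ unchanged.

*Inequality (9).* For each relay with target $i+1$, replace $\phi_j^{t-1}(i+1)$ by $\phi_j^{t-1}(i)$ in (7). Its value changes by at most $D(i)$. In case (ii) the modified values equal those of the pool with target $i$, so (9) always holds. In case (i) the two collections together are i.i.d., so by Lemma 6 the inequality fails with probability at most $d_{r,i+1}/d_{r,i}=1/B$.

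*Inequality (10).* By (7), relays of types $r$ and $r+1$ have the laws of $X$ and $X'$ in Lemma 7, with $u_j=A_{kj}$ and $z_j=\phi_j^{t-1}(i)\ge\phi_j^{t-1}(0)$. Apply that lemma with $q=3q_r$, and then Lemma 6. The failure probability is at most
$$2e^{2q_r-3q_r}+e^{(2+204-1000)q_r}\le3e^{-\ell}.$$

*Inequality (11).* Write the value (7) of a type 2 relay as $X=\sum_j\zeta_j$. Give each $j$ an independent uniform label in $\{1,\dots,K\}$. Deleting the terms with label $1$ gives a variable $X'$ with the law of a type 3 relay. Some label class has sum at most $X/K$, so by symmetry
$$\mathbb P\big(X'\ge(1-1/K)X\mid(\zeta_j)_j\big)\ge1/K.$$
Lemma 6, applied to $(1-1/K)X$ and $X'$, bounds the failure probability by $Kd_{2,i}/d_{3,i}\le e^{-\ell}$.

There are $F$ triples $(t,k,i)$. By (3), the total failure probability is at most $1/4+7Fe^{-\ell}\le1/2$. ∎

The next lemma limits how fast differences between levels can spread. It is deterministic.

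**Lemma 9.** *Suppose (9)–(11) hold. For $t\le K$ and $k\le T$, if $\phi_k^t$ is not constant, then*
$$\rho_k>0,\qquad\phi_k^t(0)\ge\frac{K\rho_k}{16},\qquad\Delta_k^t(i)\le G\rho_k\,2^{-i}e^{k/N}\quad\text{for }0\le i<K.$$

**Proof.** We use induction on $t$. The claim is vacuous for $t=0$. Let $t\ge1$, write $\phi=\phi_k^t$ and $\rho=\rho_k$, and suppose $\phi$ is not constant.

The last two terms of (8) do not depend on $i$. Since $\phi(K)>\phi(0)$, the value $\phi(K)$ is attained by one of the first two. Therefore
$$\max\{\bar M_0,\ \bar M_1-\tau\rho\}\ \ge\ \phi(K)\ >\ \phi(0)\ \ge\ \max\{\bar M_2-G\rho,\ \bar M_3+\rho/8\}. \tag{12}$$
By (10), $\bar M_0\le\bar M_1\le\bar M_2-s$. If $\rho\le0$, the left side of (12) would be at most $\bar M_2-G\rho$, because $\tau\le G$. So $\rho>0$, and the left side is at most $\bar M_2-s$. It follows that
$$s<G\rho,\qquad\phi(K)-\phi(0)\le G\rho. \tag{13}$$
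The second inequality proves the bound on $\Delta_k^t(0)$.

Next, (11) and (12) give $\bar M_2>(1-1/K)\bar M_2+\rho/8$. Hence $\bar M_2>K\rho/8$, and $\phi(0)\ge\bar M_2-G\rho\ge K\rho/16$.

It remains to bound $\Delta_k^t(i)$ for $i\ge1$. By the induction hypothesis, every $j<k$ for which $\phi_j^{t-1}$ is not constant lies in $J$, and
$$D(i')\le G\,2^{-i'}\sum_{j\in J}|A_{kj}|\rho_je^{j/N}=G\,2^{-i'}e^{k/N}\,\Gamma s\qquad(0\le i'<K). \tag{14}$$
The increment of a maximum is at most the largest increment of its terms, so we examine the first two terms of (8).

When $i$ increases by one, the second term does not change if $i+L\ge K$. Otherwise, by (9), (13), (14) and (3), it increases by at most
$$D(i+L)\le G\rho\,2^{-i}e^{k/N}\cdot2^{-L}\Gamma G\le G\rho\,2^{-i}e^{k/N}.$$

If $s\ge\tau\rho$, then (10) shows that the first term never exceeds the second, so it can be dropped. If $s<\tau\rho$, then by (9) and (14) it increases by at most
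$$D(i-1)\le G\rho\,2^{-i}e^{k/N}\cdot2\Gamma\tau=G\rho\,2^{-i}e^{k/N}.$$
This completes the induction. ∎

**Proof of Proposition 1.** Suppose that the event of Lemma 8 occurs and that $\|Q_T-Q^\star\|\le\varepsilon$. Comparing $o(1/4)$ with $o$ in (6) gives $|\rho_T-1|\le8\varepsilon$, so $0<\rho_T\le2$. Lemma 9 and $K\ge24$ now give
$$\phi_T^K(K)-\phi_T^K(K/2)\le2G\,e^{T/N}2^{1-K/2}\le256\,\varepsilon\,e^{K/8}2^{-K/2}<2\varepsilon.$$
By Lemma 5 and the assumed accuracy, the same difference is at least $2\varepsilon$. This is a contradiction, so $\|Q_T-Q^\star\|>\varepsilon$ on an event of probability at least $1/2$. ∎

## C Proof of Theorem 2

We use the following form of Warren's theorem (Matoušek, 2002, Theorem 6.2.1). A list of $m\ge p\ge2$ real polynomials of degree at most $d$ in $p$ variables realizes at most $(50dm/p)^p$ sign patterns in $\{-,0,+\}^m$. Its use below follows Goldberg and Jerrum (1995).

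Apply Proposition 1 with $\ell=\lfloor\log n/(12C_0)\rfloor$, which is allowed when $C$ is large. Let $n_0\le e^{C_0\ell}$ be the number of pairs of the resulting MDP. The samples of $T$ rounds take at most $n_0^{n_0T}$ values $\omega$. The coefficients of $Q_0,\dots,Q_T$ form a vector $\mathbf c\in\mathbb R^p$ with $p\le(T+2)^2$. Put
$$\mathcal S(\mathbf c)=\{\omega:\|Q_T-Q^\star\|\le\varepsilon\}.$$
Each of these sets has probability at most $1/2$.

Fix $\omega$, and select one action for each state and each round $k<T$. There are at most $n_0^{n_0T}$ selections. If every maximum in (2) is replaced by the selected entry, each $Q_k(x,u)$ becomes a polynomial in $\mathbf c$ of degree at most $T+1$. Collect the polynomials
$$Q_k(x,u)-Q_k(x,u')\qquad\text{and}\qquad Q_T(x,u)-Q^\star(x,u)\pm\varepsilon$$
over all $\omega$ and all selections. For each $\omega$, their signs determine the greedy actions round by round, and then determine whether $\omega\in\mathcal S(\mathbf c)$. The number $\mathcal N$ of distinct sets $\mathcal S(\mathbf c)$ therefore satisfies $\log\mathcal N=O(T^3n_0^2)$.

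Now take the disjoint union of $m_1=\lceil\log_2(n\mathcal N)\rceil$ copies of the MDP, sampled independently of each other. It has
$$m_1n_0=O(e^{6C_0\ell}\log n)=O(\sqrt n\log n)$$
pairs, which is at most $n$ when $C$ is large.

A single-evaluation sequence on the union uses the same $\mathbf c$ on every copy. If its $T$-th term is $\varepsilon$-accurate, then the samples of all copies lie in one set $\mathcal S(\mathbf c)$. The probability that such a set exists is at most $\mathcal N2^{-m_1}\le1/n$.

Finally, a sequence that is accurate at some $k\le T$ can be continued by repeating $Q_k$. The conclusion therefore holds for all $k\le T$. ∎

## D Proof of Theorem 3

Rewards again lie in $[0,1]$, and $C$ may change from line to line. Let $\sigma(x,u)^2$ be the variance of $V^\star$ under $P(\cdot|x,u)$. The following is a form of the total variance argument of Azar et al. (2013).

**Lemma 10.** *Let $\nu=\beta\sigma+\zeta$, with $0\le\beta\le H^{-1/2}$ and $\zeta\ge0$. The fixed points $Q^\pm$ of $Q\mapsto\mathcal TQ\pm\nu$ satisfy $Q^-\le Q^\star\le Q^+$ and $\|Q^\pm-Q^\star\|\le3\beta H^{3/2}+2H\zeta$.*

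**Proof.** The ordering follows from monotonicity. Let $f=V^\star(H-V^\star)$ and $\Lambda(x,u)=V^\star(x)-Q^\star(x,u)$. Since $|PV^\star-Q^\star|\le1$,
$$Pf=PV^\star(H-PV^\star)-\sigma^2\le f(x)+H(\Lambda+1)-\sigma^2.$$
Put $\lambda=\beta/\sqrt H\le1/H$ and $\psi=\lambda f+H(2\beta\sqrt H+\zeta)$. Using $\beta\sigma\le\lambda\sigma^2+\beta\sqrt H/4$, we obtain
$$\nu+\gamma P\psi\le\psi(x)+\Lambda(x,u).$$
Thus $V^\star+\psi$ is a supersolution of the Bellman equation with rewards $R+\nu$. Taking an action with $\Lambda=0$ shows that $V^\star-\psi$ is a subsolution with rewards $R-\nu$. Hence $\|Q^\pm-Q^\star\|\le\|\nu\|+\|\psi\|$. The claim follows from $\sigma\le H/2$ and $f\le H^2/4$. ∎

We also need two concentration bounds. Let $Y_j$ be $[0,H]$-valued functions of the state, determined before round $j$. Let $\lambda_j\ge0$ be deterministic, and put $\mathcal E=\sum_j\lambda_j\gamma\,(Y_j(y_j)-PY_j)$. By Azuma's inequality, with probability at least $1-2ne^{-\iota}$,
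$$\|\mathcal E\|\le H\sqrt{2\iota\textstyle\sum_j\lambda_j^2}. \tag{15}$$
Now let $e_j$ be deterministic. Apply Bernstein's inequality to the contribution of $V^\star$, and Azuma's inequality to that of $(Y_j-V^\star)1\{\|Y_j-V^\star\|\le e_j\}$. With probability at least $1-4ne^{-\iota}$, if $\|Y_j-V^\star\|\le e_j$ for all $j$ in the sum, then entrywise
$$|\mathcal E|\le\sigma\sqrt{2\iota\textstyle\sum_j\lambda_j^2}+H\iota\max_j\lambda_j+\sqrt{8\iota\textstyle\sum_j\lambda_j^2e_j^2}. \tag{16}$$
In each part below, the failure probabilities add up to at most $8nTe^{-\iota}=\delta$.

**Proof of (a).** Write $a=a_k$. The assumption on $T$ gives $a\iota\le H^{-3}$, and the iterates lie in $[0,H]$. For a starting time $k_0$, define $\mathcal E_{k_0}=0$ and
$$\mathcal E_{k+1}=(1-a)\mathcal E_k+a(\hat{\mathcal T}_kQ_k-\mathcal TQ_k).$$
Its weights satisfy $\max_j\lambda_j\le a$ and $\sum_j\lambda_j^2\le a$. Moreover
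$$Q_{k+1}-\mathcal E_{k+1}=(1-a)(Q_k-\mathcal E_k)+a\mathcal TQ_k.$$
Suppose $|\mathcal E_k|\le\nu$ for $k_0\le k\le T$, and put $h_k=H(1-a/H)^{k-k_0}$. Monotonicity and induction give $\mathcal TQ^--h_k\le Q_k-\mathcal E_k\le\mathcal TQ^++h_k$, and so
$$Q^--h_k\le Q_k\le Q^++h_k. \tag{17}$$

First take $k_0=0$. By (15) we may use the constant $\nu=\sqrt{2/H}$, for which $Q^\pm=Q^\star\pm\sqrt{2H}$. Then (17) gives $\|Q_k-Q^\star\|\le3\sqrt H$ for $k\ge T/4$.

Next take $k_0=\lceil T/4\rceil$. By (16) we may use $\nu=\sigma\sqrt{2a\iota}+10\sqrt{Ha\iota}$. Lemma 10 and (17) give $\|Q_T-Q^\star\|\le C\sqrt{H^3a\iota}+H/T$, which proves (a). ∎

**Proof of (b).** For $k\ge1$ put $Z_k=kQ_k-(k-1)Q_{k-1}$ and $Y_k=kV_k-(k-1)V_{k-1}$. The update (1) becomes
$$Z_1=\eta R,\qquad Z_{k+1}=(1-\eta)Z_k+\eta\big(R+\gamma Y_k(y_k)\big). \tag{18}$$
The value $Y_k(x)$ lies between the smallest and largest entries of $Z_k(x,\cdot)$. By induction, $Z_k$, $Y_k$ and $Q_k=\frac1k\sum_{j=1}^kZ_j$ all lie in $[0,H]$. We may therefore assume $T\ge2H\iota$, since otherwise the claim is trivial.

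Let $E_k=\sum_{j=1}^k\gamma(Y_j(y_j)-PY_j)$. Summing (18) gives $Z_{k+1}-Z_1=\eta\,[k(\mathcal TQ_k-Q_k)+E_k]$. Hence
$$|\mathcal TQ_k-Q_k|\le|E_k|/k+H^4\iota/k. \tag{19}$$
Put $k_1=\lceil H^6\iota\rceil$. By (15), (19) and contraction, $\|Q_k-Q^\star\|\le3/H$ for $k_1\le k\le T$. Since $\|Y_k-V_k\|\le\|Z_k-Q_k\|$, for these $k$ we have
$$\|Y_k-V^\star\|\le\|Z_k-Q^\star\|+6/H. \tag{20}$$

Define $\mathcal E_1=0$ and $\mathcal E_{k+1}=(1-\eta)\mathcal E_k+\eta(\hat{\mathcal T}_kQ^\star-Q^\star)$. Then $\|\mathcal E_k\|\le\sqrt{2/H}$ by (15). Let $r_k=\|Z_k-Q^\star-\mathcal E_k\|$. For $k\ge k_1$, (18) and (20) imply
$$r_{k+1}\le(1-\eta/H)r_k+\eta\big(\sqrt{2/H}+6/H\big).$$
Since $r_{k_1}\le H+1$ and $\eta k_1/H\ge H^2$, it follows that $\|Y_k-V^\star\|\le C\sqrt H$ for $2k_1\le k\le T$.

Finally, apply (16) to $E_T/T$, with $e_j=H$ for $j<2k_1$ and $e_j=C\sqrt H$ afterwards. Together with (19), this gives
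$$|\mathcal TQ_T-Q_T|\le\nu:=\sigma\sqrt{2\iota/T}+C\sqrt{H\iota/T}+CH^4\iota/T.$$
By monotonicity $Q^-\le Q_T\le Q^+$, and Lemma 10 proves (b). ∎
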